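# PairFact: Model-Free Factuality Control and the Minimax Cost of Covariate Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal factuality filters remove doubtful claims from the output of a large language model (LLM). When prompts drift and no labels arrive after deployment, existing guarantees need a model of the density ratio, and their labeling cost grows with the size of that model. We show that this cost can be moved entirely onto unlabeled prompts. Our method, **PairFact**, estimates the density ratio of *pairs* of prompts. Given $n$ labels and enough unlabeled prompts, it meets the target hallucination rate and matches the claim retention of an oracle that knows every test distribution, both up to $\tilde O(n^{-1/2}+(V_T/T)^{2/3})$. Here $V_T$ is the total variation of the prompt distribution over $T$ rounds. For long streams this holds for all bounded density ratios, with no model at all. If two prompts arrive per round, the drift term disappears. With one prompt per round the exponent $2/3$ is optimal, because a drift can cause this much harm while the stream remains exactly i.i.d. We also determine the long-horizon minimax rate, up to logarithms, for every model size and drift speed.

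## 1 Introduction

LLMs make false claims, which limits their use where errors are costly. Conformal factuality (Mohri & Hashimoto, 2024; Cherian et al., 2024) uses annotated responses to calibrate a filter whose output contains a false claim with probability at most $\alpha$. The guarantee requires future prompts to be exchangeable with the annotated ones.

Hu et al. (2026) posed a more realistic problem. The prompt distribution changes in every round, each distribution is seen through one prompt, and no further labels arrive. Their method, CoFact, tracks the current density ratio within a correctly specified log-linear model. Its label term $n^{-1/2}$ hides the dimension of that model, and it has no guarantee on retained claims. Its drift term is displayed as $(V_T/T)^{2/3}$, but the proof (their Lemma 10) gives $(V_T/T)^{1/3}$.

A shift model rich enough for natural language has far more parameters than there are annotations. Unlabeled prompts are plentiful. We therefore ask:

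> *With a fixed annotation budget and no restriction on the form of the shift, what factuality guarantee can an unlabeled stream support?*

There are two obstacles. First, a rich density ratio cannot be tracked, since it changes before enough prompts arrive to estimate it. Second, $n$ labels cannot calibrate a filter against all possible shifts at once.

PairFact calibrates against the shifts that occur, on average over time. This needs only their second moments, and two prompts from the same distribution reveal these. With one prompt per round, the stream reveals the second moments at every time lag except zero. The missing lag is what costs $(V_T/T)^{2/3}$.

Our contributions are:

- **Label cost independent of the shift model.** PairFact attains $\tilde O(n^{-1/2}+(V_T/T)^{2/3})$ for both factuality and retention. The size of the model affects only the number of unlabeled prompts needed.
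- **A separation between one and two prompts.** Hu et al. treat one prompt per round as a harmless normalization. With two, the rate becomes $\tilde O(n^{-1/2})$ at any drift speed. With one, that is impossible.
- **The minimax rate.** For a model with $\exp(d)$ density ratios, put $\kappa=\min\{1,d/n\}$ and $\nu=V_T/T$. On long streams the optimal error is
$$\tilde\Theta\big(n^{-1/2}+\min\{(\kappa\nu)^{1/2},\ \kappa^{1/3}\nu^{2/3}\}\big).$$

## 2 Related Work

**Conformal Prediction under Shift** Weighted conformal prediction handles a known covariate shift (Tibshirani et al., 2019). CoFact combines it with the online density ratio estimation (DRE) of Zhang et al. (2023), whose exponent $1/3$ is typical of tracking (Besbes et al., 2015). Other online methods use labels from the stream (Gibbs & Candès, 2021; Liang et al., 2026; Wang et al., 2026).

Another approach trains one predictor for a whole class of shifts or groups (Kim et al., 2022; Deng et al., 2023; Gibbs et al., 2025; Balakrishnan et al., 2025). Its labeling cost grows with the class. The familiar rate $\sqrt{d/n}$ is the endpoint $\nu\asymp1$ of our formula, and our result shows how far below it one can go. Even for a static shift, model-free adaptation can require much unlabeled data (Ben-David & Urner, 2012).

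**Techniques We Build On** Forecasts that are unbiased for the decisions they induce come from decision calibration (Zhao et al., 2021; Noarov et al., 2025). Our price update is the dual method of online allocation (Balseiro et al., 2023; Stradi et al., 2025). Our forecasters combine the kernel potential of defensive forecasting (Vovk et al., 2005), a copy of Hedge at each input (Haghtalab et al., 2023), and a chain of learners as in online boosting (Beygelzimer et al., 2015). The dyadic encoding is that of Dwork et al. (2010). Pair density ratios are the target of contrastive learning (Tosh et al., 2021; HaoChen et al., 2021). Our lower bound cancels Fourier coefficients by mixing, as in Alon et al. (2003).

## 3 Preliminaries

**Conformal Factuality Control** Let $Z\in\mathcal Z$ be a prompt together with its response and scored claims. Scores have finite precision and lie in $\{1,\dots,K\}$. Our error bounds depend on $K$ only through $\log K$.

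A threshold $\tau\in\{0,\dots,K\}$ keeps the claims with score above $\tau$. Let $Y$ be the largest score of a false claim, with $Y=0$ if there is none. The filtered response hallucinates exactly when $Y>\tau$. The retained fraction $u(Z,\tau)\in[0,1]$ is observable and nonincreasing in $\tau$.

**Notation** We assume $n\ge2$ and set $\ell=\lceil\log_2(n+K+2)\rceil$. The letter $C$ denotes absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$, of $1/\alpha$, and of the bound $B$ below. Vector and matrix norms are Euclidean.

## 4 Methodology

We first state the problem, then describe a filter that uses a forecast of $Y$, and then learn the forecast from pairs of prompts.

### 4.1 Problem Setup

Let $P$ be the source law of $Z$ and $g(\cdot\mid z)$ the conditional law of $Y$. Both are unknown. We have $n$ i.i.d. labeled source examples $(Z^i,Y^i)$ and an independent pool of $N$ unlabeled source prompts.

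In rounds $t=0,\dots,T-1$, independent prompts $Z_t\sim\mathcal D_t$ arrive. The sequence $(\mathcal D_t)$ is unknown and fixed in advance. The filter sees $Z_t$ and chooses $\tau_t$. It never sees $Y_t$.

**Assumption 1** (Covariate shift). *In every round $Y_t\mid Z_t\sim g(\cdot\mid Z_t)$, and $r_t=d\mathcal D_t/dP\le B$.*

Norms of functions are taken under $P$ or $P\otimes P$, and $P[f]=\int f\,dP$. Put $V_T=\sum_{t\ge1}\|r_t-r_{t-1}\|_1$ and $\nu=V_T/T$.

**Objective** An oracle that knows $\mathcal D_t$ and $g$ can use the best valid distribution $\mu$ over thresholds. It retains
$$U_t=\max_\mu\big\{\mathbb E_{\tau\sim\mu}\mathbb E\,u(Z_t,\tau):\ \mathbb E_{\tau\sim\mu}\mathbb P(Y_t>\tau)\le\alpha\big\}.$$
The population threshold that CoFact tries to track is one of its options. With $\mathrm{err}_t=\mathbb 1[Y_t>\tau_t]$ and $\mathrm{ret}_t=u(Z_t,\tau_t)$, we measure
$$\mathrm{Gap}=\mathbb E\Big(\frac1T\sum_t\mathrm{err}_t-\alpha\Big)_++\mathbb E\Big(\frac1T\sum_t(U_t-\mathrm{ret}_t)\Big)_+ .$$

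### 4.2 Factuality Control with a Forecast

Let $q$ be a distribution on $\{0,\dots,K\}$, read as a forecast of $Y$. For a price index $p\in\{0,\dots,n\}$, let $\tau_p(q,z)$ be the smallest maximizer of
$$u(z,\tau)-\frac{p}{\alpha n}\,q(Y>\tau).\tag{1}$$
An oracle would use $q=g(\cdot\mid z)$, which cannot be learned from $n$ labels in general. We need only a forecast that predicts, on average, the errors of the fixed thresholds and of the rules $\tau_p$. We collect these prediction errors in one vector.

For $j\in\{0,\dots,2^\ell-1\}$, let $\mathrm{enc}(j)$ be the indicator vector of the dyadic intervals of lengths $1,2,\dots,2^{\ell-1}$ that contain $j$. Let $\mathrm{rk}(q,z,y)=\#\{p:y>\tau_p(q,z)\}$. Define the *residual*
$$R(q,z,y)=\frac{b(y)-\mathbb E_{y'\sim q}\,b(y')}{2\sqrt\ell},\qquad b(y)=\big(\mathrm{enc}(y),\ \mathrm{enc}(\mathrm{rk}(q,z,y))\big).$$

### 4.3 Factuality Control with Pairwise DRE

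Split time into $M=T/L$ epochs, where $L$ is a power of two with $n\le L\le T$. If $L$ does not divide $T$, abstain on the leftover rounds. This adds $O(L/T)$ to all errors and at most doubles $\nu$, so we assume divisibility.

#### 4.3.1 The Density Ratio of Pairs

Let $J=\lceil\log_2n\rceil$. In epoch $e$, draw $j_e$ uniformly from $\{0,\dots,J-1\}$ and then $\omega_e$ uniformly from $\{2^{j_e},\dots,2^{j_e+1}-1\}$. Pair round $t$ with round $t\oplus\omega_e$, where $\oplus$ is bitwise XOR. This gives $L/2$ disjoint pairs. Their average density ratio against $P\otimes P$ is
$$k_e(z,z')=\frac2L\sum_{t\text{ in epoch }e,\ t<t\oplus\omega_e}r_t(z)\,r_{t\oplus\omega_e}(z').$$

After the epoch, fit any model of the form
$$\hat k_e(z,z')=\langle\phi_e(z),\phi'_e(z')\rangle,\qquad\|\phi_e(z)\|,\ \|\phi'_e(z)\|\le B.$$
The fit uses the pairs and the pool, and does not use the labeled examples. The two embeddings may have any dimension. Set $\psi_e=(\phi_e,\phi'_e)/\sqrt2$ and
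$$\eta=\frac1M\sum_e\mathbb E\|\hat k_e-k_e\|_1 .$$

#### 4.3.2 A Chain of Forecasters

We keep one forecaster for each labeled example. Forecaster $i$ learns across epochs to cancel the residuals of forecasters $1,\dots,i-1$. Define recursively
$$q_{i,e}(y\mid z)\propto\exp\Big(\sum_{e'<e}G_{i,e'}(z,y)\Big),\qquad R_{i,e}(z,y)=R\big(q_{i,e}(\cdot\mid z),z,y\big),\tag{2}$$
$$A_{i,e}=\sum_{j\le i}\psi_e(Z^j)\otimes R_{j,e}(Z^j,Y^j),\qquad G_{i,e}(z,y)=\frac{\langle A_{i-1,e},\ \psi_e(z)\otimes R_{i,e}(z,y)\rangle}{nB^2}.$$

By induction, $q_{i,e}$ depends only on labeled examples before $i$ and on embeddings from epochs before $e$. Example $i$ is therefore always fresh for forecaster $i$, however often the labels are reused.

#### 4.3.3 The Overall Framework

Write $[x]$ for $x$ clipped to $[0,1]$, and set $x_0=0$. In round $t$ of epoch $e$, PairFact takes three steps.

1. **Forecast.** Draw $i$ uniformly from $\{1,\dots,n\}$ and set $q_t=q_{i,e}(\cdot\mid Z_t)$.
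2. **Filter.** Use $\tau_t=\tau_{p_t}(q_t,Z_t)$, where $p_t=\lfloor n[x_t]\rfloor$.
3. **Update the price.** Set $c_t=q_t(Y>\tau_t)-\alpha$ and $x_{t+1}=x_t+c_t/\sqrt T$.

The method does not need to know $V_T$. Apart from fitting and evaluating the embeddings, its running time is polynomial in $n$, $K$, $T$ and their dimension.

## 5 Theoretical Guarantee

**Theorem 1.** *Under Assumption 1, PairFact satisfies*
$$\mathrm{Gap}\le\frac{CB\ell^2}{\alpha}\Big(n^{-1/2}+(V_T/T)^{2/3}+\sqrt\eta+\sqrt{L/T}\Big).$$
*If $\mathbb P(Y_t>0)\ge\alpha$ for all $t$, the same bound holds for $\mathbb E|\frac1T\sum_t\mathrm{err}_t-\alpha|$. If each distribution supplies two prompts, so that $\mathcal D_{2t}=\mathcal D_{2t+1}$ for all $t$, the term $(V_T/T)^{2/3}$ can be deleted.*

The size of the embedding model does not enter the label term. It affects only $\eta$, which is governed by unlabeled data. The condition for two-sided control says that the unfiltered model errs at rate at least $\alpha$.

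To make $\eta$ explicit, let $\mathcal H$ be a finite set of functions $\mathcal Z\to[0,B]$ with $\log|\mathcal H|\le d$, where $d\ge1$. Let $\hat P$ be the empirical law of the pool. Following least-squares DRE (Kanamori et al., 2009), let $\hat k_e$ minimize
$$(\hat P\otimes\hat P)[k^2]-\frac4L\sum_{\text{pairs }t<t'}k(Z_t,Z_{t'})\quad\text{over }k\in\operatorname{conv}\{h\otimes h':h,h'\in\mathcal H\}.\tag{3}$$

**Corollary 1** (Any model size). *Suppose each $r_t$ is within $1/n$ of $\operatorname{conv}\mathcal H$ in $L^2(P)$. Let $N\ge n^4d$ and $T\ge n^5d$, and let $L$ be the largest power of two not exceeding $n^4d$. Then $\mathrm{Gap}=\tilde O(n^{-1/2}+(V_T/T)^{2/3})$.*

Taking $\mathcal H$ to be a net covers the log-linear model of Hu et al., with $d$ proportional to its dimension up to logarithms. For long streams no model is needed.

**Corollary 2** (No model). *Let the $\sigma$-algebra of $\mathcal Z$ be countably generated. There is a choice of $L$ and of the estimator such that, for every $P$, every $g$ and every infinite sequence satisfying Assumption 1,*
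$$\limsup_{T,N\to\infty}\mathrm{Gap}\le\frac{CB\ell^2}{\alpha}\Big(n^{-1/2}+\limsup_{T\to\infty}\,(V_T/T)^{2/3}\Big).$$

Here $n$ stays fixed. In both corollaries, two prompts per round remove the drift term.

Finally, define the minimax gap
$$\mathfrak M=\sup_{\mathcal Z,\,u,\ \log|\mathcal H|\le d}\ \ \inf_{\text{filters}}\ \ \sup_{P,\,g,\ r_t\in\mathcal H,\ V_T\le\nu T}\mathrm{Gap}.$$

**Theorem 2** (Minimax rate). *Let $0<\alpha\le1/8$, $B\ge2$, $K\ge2$, $\nu\in[0,1]$ and $\kappa=\min\{1,d/n\}$. If $N\ge n^4d$ and $T\ge n^6d$, then*
$$\mathfrak M=\tilde\Theta\Big(n^{-1/2}+\min\big\{(\kappa\nu)^{1/2},\ \kappa^{1/3}\nu^{2/3}\big\}\Big).$$
*The upper bound is attained without knowing $\nu$. The lower bound holds for every $T\ge n^2$, even if the filter is given $P$ and the whole stream in advance.*

For $d\ge n$ the rate is $n^{-1/2}+\nu^{2/3}$, so Corollary 1 is optimal in $n$ and $\nu$.

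The exponent has a short explanation. Pairwise calibration removes positive correlation between the forecast biases of different rounds. This limits their mean square to about $\nu$, so their average over $w$ rounds has size $\sqrt{\nu/w}$. Each bias differs from that average by about $w\nu$. The two quantities balance at $\nu^{2/3}$. The proofs are in Appendix A.

## 6 Conclusion

Under drifting covariate shift, the complexity of the shift can be paid for with unlabeled prompts. For rich shifts and one prompt per round, a cost of $(V_T/T)^{2/3}$ remains, and no amount of unlabeled data removes it. A second prompt per round does. Appendix B discusses limitations.

## A Theorem and Proof

### A.1 Useful Lemmas

**Lemma 1** (Hedge). *Let $\theta>0$ and $q_e(y)\propto\exp(\theta\sum_{e'<e}G_{e'}(y))$ on $\{0,\dots,K\}$. Suppose $\mathbb E_{q_e}G_e=0$ for each $e$. Then for every $y$,*
$$\sum_eG_e(y)\le\frac\ell\theta+\frac\theta2\sum_e\max_{y'}G_e(y')^2 .$$

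*Proof.* The normalizer starts at $K+1\le\exp(\ell)$. In step $e$ it is multiplied by $\mathbb E_{q_e}\exp(\theta G_e)$, which is at most $\exp(\theta^2\max G_e^2/2)$ by Hoeffding's lemma. It ends at no less than $\exp(\theta\sum_eG_e(y))$. ∎

**Lemma 2.** *We have $\|R\|\le1$ and $\mathbb E_{y\sim q}R(q,z,y)=0$. There are fixed vectors $v_\tau,v'_p$ of norm at most $2\ell$ such that*
$$\langle v_\tau,R(q,z,y)\rangle=\mathbb 1[y>\tau]-q(Y>\tau),$$
$$\langle v'_p,R(q,z,y)\rangle=\mathbb 1[y>\tau_p(q,z)]-q(Y>\tau_p(q,z)).$$

*Proof.* The vectors $b(y)$ are nonnegative with squared norm $2\ell$, so any two are within distance $2\sqrt\ell$. This gives the norm bound, and the mean is zero by definition.

Since $q(Y>\tau)$ is nonincreasing in $\tau$, a threshold that strictly beats a smaller one in (1) still does so at a higher price. Hence $\tau_p$ is nondecreasing in $p$, and $y>\tau_p$ exactly when $\mathrm{rk}>p$.

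Each set $\{j+1,\dots,2^\ell-1\}$ is a disjoint union of at most $\ell$ of our dyadic intervals. Take $2\sqrt\ell$ times the indicator of that family, placed in the first half of the coordinates for $v_\tau$ and in the second half for $v'_p$. ∎

### A.2 Notation for the Main Proof

Write $\operatorname{avg}$ for a uniform average. For round $t$ in epoch $e$, define
$$\bar R_e(z)=\operatorname{avg}_i\sum_yg(y\mid z)R_{i,e}(z,y),\qquad a_t=P[r_t\bar R_e],\qquad\beta=\mathbb E\operatorname{avg}_t\|a_t\|.$$
The *bias* $a_t$ is the conditional mean of $R(q_t,Z_t,Y_t)$ given the source data and all earlier rounds. Since $\|\bar R_e(z)\|\le1$, two rounds of the same epoch satisfy
$$\|a_t-a_{t'}\|\le\|r_t-r_{t'}\|_1\le2.\tag{4}$$

### A.3 Proof of Theorem 1

**Lemma 3** (From bias to gap). *We have $\mathrm{Gap}\le\frac C\alpha(\ell\beta+T^{-1/2}+n^{-1})$. If $\mathbb P(Y_t>0)\ge\alpha$ for all $t$, the same bound holds for $\mathbb E|\operatorname{avg}_t\mathrm{err}_t-\alpha|$.*

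*Proof.* If $x_t\ge1$, then $p_t=n$, and comparing $\tau_t$ with $\tau=K$ in (1) gives $c_t\le0$. Thus $x_t\le2$ for all $t$.

The function $F(x)=\int_0^x[x']\,dx'$ is nonnegative and satisfies $F(x+h)\le F(x)+[x]h+h^2/2$. Sum this inequality along $(x_t)$ and along $(1+x_t)$. With $\chi_t=[1+x_t]$, we obtain
$$\sum_tc_t\le2\sqrt T,\qquad\sum_t[x_t]c_t\ge-\sqrt T,\qquad\sum_t\chi_tc_t\ge-\sqrt T.\tag{5}$$
Below we replace summands by their conditional means given the past. The martingale increments are at most $C/\alpha$, so each replacement changes the sum by at most $C\sqrt T/\alpha$ in expected absolute value.

**Hallucination rate.** By Lemma 2, $\mathrm{err}_t-\alpha-c_t$ has conditional mean $\langle v'_{p_t},a_t\rangle$, of size at most $2\ell\|a_t\|$. The first inequality in (5) then gives the upper bound.

For the lower bound, write
$$\mathrm{err}_t-\alpha=\chi_tc_t+\chi_t(\mathrm{err}_t-\alpha-c_t)+(1-\chi_t)(\mathrm{err}_t-\alpha).$$
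If $\chi_t<1$, then $p_t=0$ and $\tau_t=0$, so the last term has nonnegative conditional mean. The middle term has conditional mean at least $-2\ell\|a_t\|$. The first term is controlled by (5).

**Retention.** Let $\lambda_t=p_t/(\alpha n)\le1/\alpha$. By (1), for every $\tau$,
$$\mathrm{ret}_t-\lambda_tc_t\ge u(Z_t,\tau)-\lambda_t\big(q_t(Y>\tau)-\alpha\big).$$
Average over the oracle's distribution $\mu$ and take conditional means. By Lemma 2 and the validity of $\mu$, the right side becomes at least $U_t-2\ell\|a_t\|/\alpha$. Finally, (5) and $|p_t/n-[x_t]|\le1/n$ give $\sum_t\lambda_tc_t\ge-(\sqrt T+T/n)/\alpha$. ∎

**Lemma 4** (Dimension-free use of the labels).
$$\mathbb E\operatorname{avg}_e\big\|P[\psi_e\otimes\bar R_e]\big\|^2\le B^2\Big(\frac6n+\frac{8\ell}M\Big).$$

*Proof.* The embeddings are jointly independent of the labeled examples, so we condition on all of them. Let $\Phi_i=\sum_e\|A_{i,e}\|^2/(nB^2)$. Expanding the square, and applying Cauchy–Schwarz to $G_{i,e}$, gives
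$$\Phi_i\le\Phi_{i-1}+2\sum_eG_{i,e}(Z^i,Y^i)+\frac Mn,\qquad\sum_e\max_yG_{i,e}(Z^i,y)^2\le\frac{\Phi_{i-1}}n.\tag{6}$$

Each $G_{i,e}(Z^i,\cdot)$ has mean zero under $q_{i,e}(\cdot\mid Z^i)$. Lemma 1 with $\theta=1$ therefore yields
$$\Phi_i\le(1+1/n)\Phi_{i-1}+2\ell+M/n.$$
Since $\Phi_0=0$ and $(1+1/n)^n\le3$, we get $\Phi_n\le4n\ell+2M$. Equivalently,
$$\operatorname{avg}_e\|A_{n,e}/n\|^2\le B^2(4\ell/M+2/n).$$

The function $R_{i,e}$ depends only on labeled examples before $i$. So $A_{n,e}-nP[\psi_e\otimes\bar R_e]$ is a sum of $n$ martingale differences, each with second moment at most $B^2$. The inequality $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ finishes the proof. ∎

**Lemma 5** (The missing lag). *Let*
$$\varepsilon^2=J\Big(\eta+\mathbb E\operatorname{avg}_e\|P[\psi_e\otimes\bar R_e]\|^2\Big),\qquad s=\tfrac12\,\mathbb E\operatorname{avg}_t\|a_t-a_{t\oplus1}\|^2 .$$
*If $V_T\le\nu T$, then $s\le2\nu$ and*
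$$\beta\le C\Big(\varepsilon+n^{-1/2}+\min\{s^{1/2},(s\nu)^{1/3}\}\Big).$$

*Proof.* By (4), $s\le\operatorname{avg}_t\|r_t-r_{t\oplus1}\|_1\le\min\{2,2\nu\}$. Put $\Gamma(\omega)=\mathbb E\operatorname{avg}_t\langle a_t,a_{t\oplus\omega}\rangle$.

**Nonzero lags.** In epoch $e$,
$$\operatorname{avg}_{t\text{ in }e}\langle a_t,a_{t\oplus\omega_e}\rangle=\iint k_e(z,z')\langle\bar R_e(z),\bar R_e(z')\rangle\,dP\,dP\le\|P[\psi_e\otimes\bar R_e]\|^2+\|\hat k_e-k_e\|_1.\tag{7}$$
Indeed, with $\hat k_e$ in place of $k_e$, the integral equals $\langle P[\phi_e\otimes\bar R_e],P[\phi'_e\otimes\bar R_e]\rangle$. This is at most $\|P[\psi_e\otimes\bar R_e]\|^2$.

The right side of (7) is nonnegative, and the biases in epoch $e$ are independent of $(j_e,\omega_e)$. Multiply (7) by $\mathbb 1[j_e=j]$, take expectations and average over $e$. This gives
$$2^{-j}\sum_{2^j\le\omega<2^{j+1}}\Gamma(\omega)\le\varepsilon^2\qquad(0\le j<J).\tag{8}$$

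**Lag zero.** Expanding the square in $s$ gives $\Gamma(0)=\Gamma(1)+s\le\varepsilon^2+s$.

**Averaging over windows.** For $0\le j\le J$, let $\bar a_t=2^{-j}\sum_{\omega<2^j}a_{t\oplus\omega}$. This is the mean over the aligned block of length $2^j$ that contains $t$. By (8) and the bound on $\Gamma(0)$,
$$\mathbb E\operatorname{avg}_t\|\bar a_t\|^2=2^{-j}\sum_{\omega<2^j}\Gamma(\omega)\le\varepsilon^2+2^{-j}s .$$
By (4), $\|a_t-\bar a_t\|$ is at most the variation of $(r_t)$ inside that block. Hence
$$\beta\le\varepsilon+\sqrt{2^{-j}s}+2^j\nu\,\mathbb 1[j>0].$$

If $s\le\nu^2$, the minimum in the statement is $s^{1/2}$, and we take $j=0$. Otherwise take $j=\min\{J,\lfloor\frac13\log_2(s/\nu^2)\rfloor\}$. Then $2^j\nu\le(s\nu)^{1/3}$, and $\sqrt{2^{-j}s}\le\sqrt2\max\{(s\nu)^{1/3},n^{-1/2}\}$. ∎

*Proof of Theorem 1.* Lemma 4 and $J\le\ell$ give $\varepsilon\le CB\ell(n^{-1/2}+M^{-1/2}+\sqrt\eta)$. Since $s\le2\nu$, Lemma 5 gives $\beta\le C(\varepsilon+n^{-1/2}+\nu^{2/3})$. With two prompts per distribution, $s=0$ by (4), and the last term is absent. Now apply Lemma 3. ∎

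### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* A convex combination $k=\sum\pi_{hh'}\,h\otimes h'$ has the required form, with $\phi=(\sqrt{\pi_{hh'}}\,h)$ and $\phi'=(\sqrt{\pi_{hh'}}\,h')$.

The population version of (3) is $\|k-k_e\|_2^2-\|k_e\|_2^2$. Expanding in $\pi$ shows that (3) differs from it, uniformly in $k$, by at most
$$\Delta=2B^2\max_{h,h'}\big|(\hat P-P)[hh']\big|+2\max_{h,h'}\Big|\frac2L\sum_{\text{pairs}}\big(h(Z_t)h'(Z_{t'})-\mathbb E\,h(Z_t)h'(Z_{t'})\big)\Big|.$$
Given $\omega_e$, the pairs are independent. Hoeffding's maximal inequality gives $\mathbb E\Delta\le CB^4\sqrt{d/N+d/L}$.

Some feasible $k$ has $\|k-k_e\|_2\le2B/n$. Therefore $\|\hat k_e-k_e\|_2^2\le4B^2/n^2+2\Delta$, and
$$\eta\le2B/n+CB^2(d/N+d/L)^{1/4}\le CB^2/n .$$
Since $L/T\le1/n$, Theorem 1 gives the result. ∎

*Proof of Corollary 2.* Round $u$ down to multiples of $1/n$. This changes the gap by at most $1/n$ and leaves finitely many profiles $u(z,\cdot)$. Choose increasing finite partitions that generate the $\sigma$-algebra and on whose cells the profile is constant.

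Take $L\asymp\sqrt T$. Let the partition $\Pi$ advance along this sequence so slowly that $|\Pi|=o(\min\{L,N\})$. Use (3) with $\mathcal H=\{B\mathbb 1_S:S\text{ a union of cells}\}$, so that $\log|\mathcal H|\le|\Pi|$.

A superscript $\Pi$ denotes averaging over cells under $P$ or $P\otimes P$. Then $k_e^\Pi$ is feasible in (3), and on the feasible set the population objective is $\|k-k_e^\Pi\|_2^2$ plus a constant. The previous proof gives $\mathbb E\|\hat k_e-k_e^\Pi\|_1\to0$, uniformly in $e$.

By induction in (2), each $R_{i,e}(\cdot,y)$ is constant on cells. Hence
$$P\big[\|\bar R_e-\bar R_e^\Pi\|\big]\le\zeta_\Pi:=\sum_y\|g(y\mid\cdot)-g^\Pi(y\mid\cdot)\|_1,$$
and $\zeta_\Pi\to0$ by martingale convergence. Moreover,
$$\iint(k_e-k_e^\Pi)\langle\bar R_e,\bar R_e\rangle=\iint k_e\big(\langle\bar R_e,\bar R_e\rangle-\langle\bar R_e^\Pi,\bar R_e^\Pi\rangle\big)\le2B^2\zeta_\Pi .$$
Thus (7) holds with $\|\hat k_e-k_e^\Pi\|_1+2B^2\zeta_\Pi$ as its error term. This is the only place where $\eta$ enters, so Theorem 1 holds with $\eta$ replaced by a quantity tending to zero. ∎

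### A.5 Proof of Theorem 2: Upper Bound

For $d\ge n$ this is Corollary 1. Let $d<n$ and use the same estimator and $L$, so that $\eta\le CB^2/n$ and $M\ge n^2$. We add a second gain to the forecasters, which reduces $s$ to $\tilde O(\kappa\nu+1/n)$.

**The modified forecasters.** Let $\mathcal F$ list the functions $\xi(h-h')$ with $h,h'\in\mathcal H$ and $\xi\in\{2^{-1}/B,\dots,2^{-J}/B\}$. They are bounded by $1/2$, and $\log|\mathcal F|\le2d+\log J$.

Let $\rho(x)=\sqrt{1+\|x\|^2}-1$. It satisfies $\|\nabla\rho\|\le1$ and $\nabla^2\rho\preceq I$. Define
$$X_{i,e}(f)=\sum_{j\le i}f(Z^j)R_{j,e}(Z^j,Y^j),\qquad w_{i,e}(f)=\exp\Big(\rho(X_{i,e}(f))-2\sum_{j\le i}f(Z^j)^2\Big),$$
$$W_{i,e}=1+\operatorname{avg}_{f\in\mathcal F}w_{i,e}(f),$$
$$G'_{i,e}(z,y)=\frac{\operatorname{avg}_{f\in\mathcal F}\,w_{i-1,e}(f)\,f(z)\,\langle\nabla\rho(X_{i-1,e}(f)),R_{i,e}(z,y)\rangle}{W_{i-1,e}}.$$
In (2), replace $G$ by $(2G+G')/n$. The dependence on earlier examples and epochs is unchanged, so Lemmas 3 and 5 still apply. The gain $G'$ is bounded by $1/2$ and has mean zero under the forecast.

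**The potential.** Put $x=f(Z^i)\langle\nabla\rho(X_{i-1,e}(f)),R_{i,e}(Z^i,Y^i)\rangle$, so that $|x|\le|f(Z^i)|\le1/2$. Smoothness of $\rho$ gives
$$w_{i,e}(f)/w_{i-1,e}(f)\le\exp(x-x^2)\le1+x.$$
Hence $\log W_{i,e}\le\log W_{i-1,e}+G'_{i,e}(Z^i,Y^i)$.

Let $\Xi_i=\Phi_i+\sum_e\log W_{i,e}$, a sum of nonnegative terms. Use (6), the bound $(2G+G')^2\le8G^2+1/2$, and Lemma 1 with $\theta=1/n$. They give
$$\Xi_i\le(1+4/n^2)\,\Xi_{i-1}+n\ell+\frac{5M}{4n}.$$
Since $\Xi_0=M\log2$ and $M\ge n^2$, we get $\Xi_n\le C\ell M$. This has two consequences. The argument of Lemma 4 gives $\varepsilon=\tilde O(n^{-1/2})$, and $\operatorname{avg}_e\log W_{n,e}\le C\ell$.

**Bounding $s$.** Fix $t$ in epoch $e$ and set
$$f=r_t-r_{t\oplus1},\qquad Q=\sum_if(Z^i)^2,\qquad\Lambda=1+\log|\mathcal F|+\log W_{n,e}.$$
For every scale $\xi$ we have $w_{n,e}(\xi f)\le|\mathcal F|W_{n,e}$. Since $\|x\|\le1+\rho(x)$, it follows that $\xi\|X_{n,e}(f)\|\le\Lambda+2\xi^2Q$.

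Take the largest scale with $2\xi^2Q\le\Lambda$. One exists because $Q\le nB^2$. This gives
$$\|X_{n,e}(f)\|\le4B\Lambda+6\sqrt{\Lambda Q}.$$

The vector $a_t-a_{t\oplus1}=P[f\bar R_e]$ differs from $X_{n,e}(f)/n$ by a martingale average $S$ with $\mathbb E\|S\|^2\le B^2/n$. Its norm is also at most $\|f\|_1$. For nonnegative numbers, $\min\{x,x'+x''\}^2\le2x'^2+2xx''$. Therefore
$$\|a_t-a_{t\oplus1}\|^2\le C\Big(\|S\|^2+\frac{\Lambda Q}{n^2}+\frac{B\Lambda\|f\|_1}n\Big).$$

For the deterministic part of $\Lambda$, use $\mathbb EQ\le nB\|f\|_1$. For the part $\log W_{n,e}$, use $Q\le nB^2$ and $\|f\|_1\le2$. The average of $\|f\|_1$ over $t$ is at most $2\nu$, so $s=\tilde O(\kappa\nu+1/n)$.

The function $s\mapsto\min\{s^{1/2},(s\nu)^{1/3}\}$ is increasing, concave and zero at zero, hence subadditive. Lemmas 5 and 3 now give the upper bound. ∎

### A.6 Proof of Theorem 2: Lower Bound

The main step is to construct a drift that leaves no trace in the stream.

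**Lemma 6** (Invisible drift). *For an integer $w\ge3$, let $\delta=w^{-2}$. There are a random vector $b\in\{0,\pm\delta,\pm1\}^w$ and a random variable $\xi\ge0$ such that:*

1. *$\mathbb E\prod_{t\in I}b_t=0$ for every nonempty $I\subseteq\{1,\dots,w\}$;*
2. *$\mathbb E(b_t)_+\ge\delta/4$ for every $t$;*
3. *the sequence $(0,b_1,\dots,b_w,0)$ has total variation at most $2\xi$, with $\mathbb E\xi\le3\delta$ and $\mathbb E\xi^2\le3\delta$.*

*Proof.* Mix the following components, with probabilities proportional to their weights.

- With weight $1$, all coordinates equal $\delta$ or all equal $-\delta$, according to a fair coin. Set $\xi=\delta$.
- For each nonempty set $I$ of even size, with weight $\delta^{|I|}$, let $b$ vanish outside $I$. On $I$, let it be uniform among sign vectors with product $-1$. Set $\xi=|I|$.

The first component gives the moment $\delta^{|I|}$ for even $I$ and $0$ for odd $I$. The component indexed by $I$ gives $-1$ for that set and $0$ for every other nonempty set. The weighted moments cancel, which proves item 1.

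Let $x=w\delta\le1/3$, so that $x^2=\delta$. The total weight lies between $1$ and $\cosh x\le2$, which proves item 2.

The variation bound is immediate. Using $\binom wj\delta^j\le x^j/j!$, we get
$$\mathbb E\xi\le\delta+x\sinh x\le3\delta,\qquad\mathbb E\xi^2\le\delta^2+x^2\cosh x+x\sinh x\le3\delta.\qquad∎$$

**The term $n^{-1/2}$.** Take a single prompt with one claim, false with probability $\vartheta\in\{\frac12,\frac12+\frac1{8\sqrt n}\}$. Then $U_t=\alpha/\vartheta$.

Let $\hat\pi$ be the fraction of rounds in which the filter keeps the claim. Its decisions are independent of the stream labels, so Jensen's inequality gives
$$\mathrm{Gap}\ge\mathbb E(\vartheta\hat\pi-\alpha)_++\mathbb E(\alpha/\vartheta-\hat\pi)_+\ge\tfrac12\mathbb E|\hat\pi-\alpha/\vartheta|.$$
The two laws of the labeled sample have KL divergence at most $1/16$. Le Cam's two-point bound gives $\mathfrak M\ge\alpha/(C\sqrt n)$.

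Put $d'=\min\{d,n\}$. If $\nu<1/n$ or $d'<3\log n$, the drift term is $O(\sqrt{\log n/n})$ and we are done. Assume otherwise.

**The instance.** Set
$$m=\max\{\kappa,\nu\},\qquad\gamma=\tfrac18\sqrt{\kappa/m},\qquad w=\lceil(12m/\nu)^{1/3}\rceil,\qquad\delta=w^{-2}.$$
Let $D=\lfloor(\exp(d')-1)/4\rfloor$, which is at least $\exp(d')/9$.

Under $P$, the prompt is uniform on $\{\pm1\}^D$ with probability $m$ and is the zero vector otherwise. Each response has two claims, with scores $1$ and $2$. Thus $u=1,\frac12,0$ for $\tau=0$, $\tau=1$ and $\tau\ge2$.

Draw a hidden coordinate $\sigma$ uniformly from $\{1,\dots,D\}$. Independently, form $(b_t)$ by concatenating independent blocks from Lemma 6. Let
$$r_t(z)=1+\tfrac12b_tz_\sigma,\qquad\big(g(0\mid z),\,g(1\mid z),\,g(2\mid z)\big)=\big(\tfrac12,\ \tfrac14+\gamma z_\sigma,\ \tfrac14-\gamma z_\sigma\big).$$
The possible ratios form a class of size at most $4D+1\le\exp(d)$.

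**The oracle benefits from the drift.** Threshold $0$ has error $1/2$. Threshold $1$ has error $1/4-\gamma mb_t/2\ge\alpha$. Mixing either one with abstention gives
$$U_t\ge2\alpha\max\Big\{1,\ \frac1{1-2\gamma mb_t}\Big\}\ge2\alpha+4\alpha\gamma m(b_t)_+ .$$
By item 2 of Lemma 6, $\mathbb EU_t\ge2\alpha+\alpha\gamma m\delta$.

**The filter cannot.** Given $\sigma$, the stream has density $\mathbb E_b\prod_t(1+b_tz_{t,\sigma}/2)$ against $P^{\otimes T}$. By item 1, this equals $1$. So the stream is i.i.d. from $P$, and it is independent of $\sigma$ and the labeled sample jointly. The posterior $\pi$ of $\sigma$ therefore depends on the labeled sample alone.

Let $\mathcal L_j$ be the likelihood ratio of that sample under $\sigma=j$ against the model with $\gamma=0$. Write $\mathbb E_0$ for expectation in the latter model. Then $\mathbb E_0\mathcal L_j^2=(1+8m\gamma^2)^n\le\exp(d'/8)$. Hence
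$$\mathbb E\|\pi\|=\frac1D\,\mathbb E_0\Big(\sum_j\mathcal L_j^2\Big)^{1/2}\le D^{-1/2}\exp(d'/16)\le\frac3n .$$

Given $\sigma$ and everything the filter sees, $\mathrm{ret}_t-2\,\mathrm{err}_t$ has mean $2\gamma Z_{t,\sigma}\mathbb 1[\tau_t=1]$. The coordinates of $Z_t$ are orthogonal under $P$, so
$$\mathbb E[\mathrm{ret}_t-2\,\mathrm{err}_t]\le2\gamma\,\mathbb E|\langle\pi,Z_t\rangle|\le2\gamma\,\mathbb E\|\pi\|\le\frac1n .$$
Averaging over the random instance, we obtain
$$2\,\mathbb E\,\mathrm{Gap}\ge\mathbb E\operatorname{avg}_t\big[U_t-\mathrm{ret}_t+2(\mathrm{err}_t-\alpha)\big]\ge\alpha\gamma m\delta-\frac1n.\tag{9}$$

**The variation budget.** Since $\nu\ge1/n$, we have $w\le n^2\le T$, so there are at most $2T/w$ blocks. By item 3, $V_T\le m\sum_{\text{blocks}}\xi$. This sum has mean and variance at most $6mT/w^3\le\nu T/2$. Chebyshev's inequality gives
$$\mathbb P(V_T>\nu T)\le\frac2{\nu T}\le\frac2n.$$

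**Conclusion.** The gap never exceeds $2$. By (9), every filter therefore has an instance with $V_T\le\nu T$ and $\mathrm{Gap}\ge\alpha\gamma m\delta/2-5/n$. Finally,
$$\gamma m\delta\asymp\kappa^{1/2}\nu^{2/3}m^{-1/6}=\min\{(\kappa\nu)^{1/2},\ \kappa^{1/3}\nu^{2/3}\}.$$
The bound $\mathfrak M\ge\alpha/(C\sqrt n)$ absorbs the term $5/n$. ∎

## B Limitations and Future Work

This paper is theoretical and reports no experiments. Unlike CoFact, PairFact uses an unlabeled source pool, and its bounds are stated in expectation. The requirements on $T$ and $N$ are linear in $d$ but involve large powers of $n$, which we do not claim are optimal. The minimax rate for short streams remains open. The forecasters of Appendix A.5 enumerate $\mathcal H$ and can be slow.

The distributions must be fixed in advance, so users who react to the filter are not covered. The lower bound uses the oracle's freedom to mix thresholds. Our upper bounds also hold against the weaker oracle that always uses the $(1-\alpha)$-quantile, but the optimal rate against that oracle may be smaller.
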